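# Learning Unions of Compressed Tree Patterns Using Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the polynomial time learnability of $TP^k$, the class of unions of at most $k$ first-order terms, survives data compression. Targets, counterexamples and queries are all written as straight-line programs, so a term may be exponentially longer than its description. The algorithm of Arimura, Ishizaka and Shinohara breaks down in this setting, because the least general generalization of two compressed terms may have no short description. Nevertheless, for every alphabet with more than $k$ symbols, we give an algorithm that exactly learns $TP^k$ from equivalence and membership queries in time polynomial in the compressed sizes. Given a bound on the compressed size of the target patterns, it receives at most $k+v$ counterexamples, where $v$ is the total number of distinct variables in these patterns. We prove that no polynomial time algorithm can guarantee fewer, even for uncompressed terms. Without membership queries, a single compressed pattern is already as hard to predict as Boolean formulas. Finally, we apply the algorithm to learning compressed unit clause programs from entailment.

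## 1 Introduction

A learning algorithm is called efficient when its running time is polynomial in the sizes of the target and the examples. What this means depends on how they are written. In this paper, we ask whether unions of tree patterns remain efficiently learnable when they are written in compressed form.

A *tree pattern* is a first-order term, and it defines the set of its ground instances. The class $TP^k$ consists of the unions of at most $k$ such sets. Terms arising in symbolic computation are often long and repetitive. A few unifications can produce a term of exponential length, and numerals or periodic lists remain long even when equal subterms are shared. We therefore represent a term by a *straight-line program* (SLP), a context-free grammar that generates only the prefix notation of the term. Up to a polynomial, this is Lempel–Ziv compression [23]. It subsumes directed acyclic graphs and linear straight-line tree grammars, and can be exponentially more succinct than both [13].

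Arimura, Ishizaka and Shinohara [4] showed that $TP^k$ is polynomial time learnable from equivalence and membership queries if the alphabet has more than $k$ symbols, at least $k-1$ of them of nonzero arity. Their algorithm LEARN replaces a member $h$ of its hypothesis by the *least general generalization* (lgg) $h\sqcup w$ of $h$ and a counterexample $w$ [22], whenever the result is contained in the target. It receives $O(kN)$ counterexamples, where $N$ is the length of the longest one. Amoth, Cull and Tadepalli [1] proved a related result for ordered forests.

Frazier and Pitt [12] learned concepts given by graphs with shared nodes. They take the product of the hypothesis and a counterexample, and then prune it with membership queries. Arias and Khardon [3] prune first-order counterexamples by replacing all occurrences of a term with a new variable. We borrow the idea of pruning from these two papers. Taking a product first is feasible for directed acyclic graphs, whose lgg has quadratic size.

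For SLPs it is not feasible. Unification and matching of grammar-compressed terms take polynomial time [14], but the lgg of two such terms may need an exponentially large grammar (Proposition 3). Thus LEARN cannot even write down its queries. There are two further obstacles. A compressed term may have exponentially many distinct subterms, so we cannot try them all for pruning. It may also have an exponentially long chain of generalizations, so its length no longer gives a useful bound on the number of counterexamples.

We overcome these obstacles and present a polynomial time learning algorithm for compressed unions, assuming only that the alphabet has more than $k$ symbols. The algorithm computes an upper part of the lgg, and chooses that part by searching for a level at which compression fails. We show that this part contains a correct generalization step, and that counting occurrences of subterms narrows the step down to polynomially many candidates. Given a size bound, the algorithm receives at most one counterexample for each target pattern and one for each of its variables. This improves the bound $O(kN)$ for uncompressed terms as well, and it is exactly optimal.

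Section 2 fixes the notation, and Section 3 develops the operations on compressed patterns. Section 4 presents the algorithm with restricted subset queries, and Section 5 replaces them by membership queries. Section 6 proves the lower bounds. Section 7 treats learning from entailment, and Section 8 lists some remaining questions.

## 2 Preliminaries

### 2.1 Unions of tree patterns

Let $\Sigma$ be a finite alphabet of function symbols containing a constant. A *tree pattern*, or simply a *pattern*, is a first-order term over $\Sigma$. We identify it with its prefix notation, and write $|p|$ for its length and $var(p)$ for its set of variables. No pattern is a proper prefix of another. Hence every factor of $p$ that is a pattern is an occurrence of a subterm, and two such occurrences are nested or disjoint. In particular, distinct occurrences of the same subterm are disjoint.

An *address* of $p$ is a sequence $\pi$ of argument numbers leading from the root to a node, and $p/\pi$ is the subterm at that node. It is a *symbol address* if $p/\pi$ is not a variable. A prefix of a symbol address is again a symbol address.

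We write $p\preceq q$ if $p=q\theta$ for some substitution $\theta$. We write $p\equiv q$ if $p$ and $q$ differ by a renaming of variables, and $p\prec q$ if $p\preceq q$ and $p\not\equiv q$. The language $L(p)$ is the set of ground instances of $p$. For a set $H$ of patterns, $L(H)$ is the union of their languages, and $q\preceq H$ means that $q\preceq p$ for some $p\in H$. The class of sets of at most $k$ patterns is $TP^k$.

**Proposition 1** (compactness; see [4]). *If $|\Sigma|>k$ and $H\in TP^k$, then $L(q)\subseteq L(H)$ is equivalent to $q\preceq H$.*

In examples and lower bounds we use a binary symbol $f$ and constants $0,1$. The *list* $\langle t_1,\dots,t_d\rangle$ is the pattern $f\,t_1\,f\,t_2\cdots f\,t_d\,0$.

### 2.2 Compressed tree patterns

An SLP is an acyclic context-free grammar with one rule $A\to a$ or $A\to A_1A_2$ for each nonterminal $A$. Unused nonterminals are always deleted. We write $val(A)$ for the string derived from $A$. The *size* of an SLP is its number of rules, and $\|u\|$ is the least size of an SLP for $u$. Note that $|u|\le 2^{\|u\|}$ and $|var(p)|\le\|p\|$.

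An occurrence of a factor in $val(A)$ *crosses* the rule $A\to A_1A_2$ if it contains the last letter of $val(A_1)$ and the first letter of $val(A_2)$. Every factor of length at least two of the generated string crosses some rule.

The *LZ factorization* divides a string from left to right into *phrases*. Each phrase is a new letter, or else the longest continuation that is a factor of the part already read. We use the following known results; see [19] for a survey.

**Proposition 2.** *Let strings be given by SLPs and numbers in binary.*

1. *Lengths, letters at given positions, and SLPs for concatenations, powers, factors and images under substitutions are computable in polynomial time. An SLP of size $g$ yields an SLP of size $O(g)$ for any factor.*
2. *Equality of strings is decidable in polynomial time [21]. The leftmost occurrence and the number of occurrences of one string in another are computable in polynomial time [17].*
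3. *A composition system, that is, an SLP whose rules may also use specified factors of the values of earlier nonterminals, can be converted in polynomial time into an SLP. The number of rules grows polynomially [15].*
4. *In a pattern, the subterm starting at a position, and the smallest subterm $lca(i,j)$ containing positions $i$ and $j$, are computable in polynomial time [13, Theorem 10].*
5. *The LZ factorization of $u$ has at most $\|u\|$ phrases [23].*

As $j$ decreases from $i$ to $1$, the subterm $lca(j,i)$ runs through all subterms containing position $i$. Two consecutive values are equal, or are a child and its parent. So we can perform binary search among the ancestors of a node, although there may be exponentially many.

The relation $q\preceq p$ is also decidable in polynomial time. Rename the variables apart and find the first mismatch. If $q\preceq p$, then $p$ has one of its original variables there, and this variable must be bound to the subterm of $q$ starting at that position. Substitute and repeat. There are at most $|var(p)|$ rounds, each adding an SLP for a factor of $q$.

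### 2.3 The learning problem

We work in Angluin's model of exact learning [2], with a target $H_*\in TP^k$.

- An *equivalence query* proposes $H\in TP^k$. It is answered by "yes" if $L(H)=L(H_*)$, and otherwise by a *counterexample* from the symmetric difference.
- A *membership query* asks whether a ground pattern belongs to $L(H_*)$.
- A *restricted subset query* asks whether $L(q)\subseteq L(H_*)$.

All patterns in queries and answers are given by SLPs. We put
$$v=\sum_{p\in H_*}|var(p)|.$$
We let $m$ be an upper bound on $\|p\|$ for $p\in H_*$, and $n$ the size of the largest SLP received so far. *Polynomial time* means time polynomial in $k$, $m$, $n$ and the description of $\Sigma$, with arities in unary. The learner knows $k$ and $\Sigma$. Until Corollary 15, it also knows $m$.

## 3 Operations on Compressed Tree Patterns

### 3.1 Least general generalizations

Take a new variable $X_{s,t}$ for each pair of patterns. For a set $S$ of pairs, define
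$$\varphi_S(s,t)=g\bigl(\varphi_S(s_1,t_1),\dots,\varphi_S(s_a,t_a)\bigr)$$
if $s=g(s_1,\dots,s_a)$ and $t=g(t_1,\dots,t_a)$ for some $g\in\Sigma$, and $(s,t)\notin S$. In all other cases, let $\varphi_S(s,t)=X_{s,t}$.

Let $\lambda$ and $\rho$ be the substitutions sending $X_{s,t}$ to $s$ and to $t$, respectively. They send $\varphi_S(s,t)$ to $s$ and to $t$, so $\varphi_S$ is injective. If $h$ and $w$ have no common variable, as we always assume, then $\varphi_\emptyset(h,w)$ is their lgg $h\sqcup w$ [22].

The following is a version for terms of the blow-up for interleaved strings found by Bertoni, Choffrut and Radicioni [6].

**Proposition 3.** *For every $N\ge2$ there are ground patterns $w,w'$ with $\|w\|,\|w'\|=O(\log N)$ and $\|w\sqcup w'\|\ge N-1$.*

*Proof.* Take two lists of $N^2$ entries. In $w$ the entries numbered by multiples of $N$ are $1$. In $w'$ those numbered by multiples of $N+1$ are $1$. All other entries are $0$. Repeated doubling gives SLPs of size $O(\log N)$.

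For $1\le j<N$, the entries $jN$ and $jN+j$ of the lgg are variables, and the entries between them are $0$. This gives $N-1$ distinct factors that begin and end with a variable and contain no other. If such a factor crosses $A\to A_1A_2$, it runs from the last variable of $val(A_1)$ to the first variable of $val(A_2)$. Hence no two of them cross the same rule. □

When the lgg does have a small SLP, we can find one. We recover it phrase by phrase from prefix tests, as Fici, Prezza and Venturini [10] do for an unknown string. Their algorithm stores the suffix tree of the uncompressed string, so we need another way to find each phrase.

**Lemma 4.** *Let $R$ be an unknown nonempty string. Suppose that, for a string given by an SLP over the letters seen so far, we can ask whether it is a prefix of $R$ and which letter, if any, follows it. Given $B$, in time polynomial in $B$ we can either compute an SLP for $R$ of size polynomial in $\|R\|$, or correctly report that $\|R\|>B$.*

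*Proof.* We compute up to $B$ phrases of the LZ factorization. If they do not exhaust $R$, then $\|R\|>B$. The phrases found so far form a composition system for a prefix $K$ of length at most $2^B$, which we convert into an SLP. It remains to find the next phrase.

If the next letter is new, it is the phrase. Otherwise let $Q^*$ be the phrase. A string $Q$ is a prefix of $Q^*$ if and only if $Q$ occurs in $K$ and $KQ$ is a prefix of $R$. So binary search gives the longest common prefix of $Q^*$ with any compressed string, and we can recognize $Q^*$ by trying the next letter.

Let $Q$ be a known nonempty proper prefix of $Q^*$, and put $q=|Q|$. Let $Q^+$ be the prefix of $Q^*$ of length $\min(2q,|Q^*|)$. The *window* of a rule $A\to A_1A_2$ for $K$ consists of the last $2q$ letters of $val(A_1)$ and the first $2q$ letters of $val(A_2)$, or as many as exist. The string $Q^+$ occurs in some window. We list the occurrences of $Q$ in each window from left to right, stopping if two of them start at distance $d\le q/2$.

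(i) Suppose this never happens. Then each window has at most six occurrences, and one of the listed occurrences extends to $Q^+$. We extend each of them as far as its window agrees with $Q^*$, and take the longest result as the new $Q$.

(ii) Otherwise $d$ is a period of $Q$. Continue $Q$ with period $d$ to length $2q$, and let $Q'$ be the longest common prefix of this string and $Q^*$. If $Q'=Q^+$, take it as the new $Q$. If not, the next letter $c$ of $Q^*$ breaks the period, and we take $Q'c$.

In the last case, $Q'c$ has no period $d'\le|Q'c|/2$. Otherwise $d+d'\le|Q'|$, and $\gcd(d,d')$ is a period of $Q'$ by the theorem of Fine and Wilf [11]. The letters $d$ and $d'$ places before $c$ are then equal, so $c$ continues the period $d$, a contradiction. Hence the next round falls under (i).

Thus every two rounds double $|Q|$ or reach $Q^*$, and $O(B)$ rounds suffice. □

Applying the lemma to a string $R$ for which we already have an SLP gives an SLP of size polynomial in $\|R\|$. We call this *recompression*.

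**Lemma 5.** *Given SLPs for $h,w$ and a budget $B$, in time polynomial in their sizes and $B$ we can either compute $h\sqcup w$ together with $\lambda$ and $\rho$, or correctly report that $\|h\sqcup w\|>B$.*

*Proof.* We answer the questions of Lemma 4 for $R=h\sqcup w$. Let $Q$ be a prefix of $R$. If $Q\lambda=h$, then $Q=R$. Otherwise let $s$ and $t$ be the subterms of $h$ and $w$ starting just after $Q\lambda$ and $Q\rho$. The letter following $Q$ is their common first function symbol if they have one, and $X_{s,t}$ otherwise. Equality tests tell whether this variable has appeared before.

Now let $Q$ be any string of letters seen so far. It is a prefix of $R$ if and only if $Q\lambda$ is a prefix of $h$ and $Q\rho$ is a prefix of $w$. Necessity is clear. Sufficiency follows by induction on $|Q|$ from the description of the next letter, because exactly one pattern starts at each position of $h$ or $w$. Both tests take polynomial time. □

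### 3.2 Cuts and markers

For a set $T$ of patterns, $cut_T(r)$ is obtained from $r$ by replacing each outermost occurrence of a member $t\in T$ with a new variable $z_t$. We call it a *cut* of $r$. We write $cut_t$ when $T=\{t\}$, and $cut_{\le\ell}$ when $T$ consists of all patterns of length at most $\ell$.

The map $cut_T$ is injective. Hence a cut of a cut of $r$ is again a cut of $r$, up to renaming:
$$cut_{T'}(cut_T(r))\equiv cut_{T''}(r),\qquad T''=T\cup\{t\mid cut_T(t)\in T'\}.$$

**Lemma 6.** *For every $T$, $\|cut_T(r)\|$ is bounded by a fixed polynomial in $\|r\|$. Both $cut_t(r)$ and $cut_{\le\ell}(r)$ are computable in polynomial time.*

*Proof.* Take an SLP for $r$. For each nonterminal $A$, let $\bar A$ be $val(A)$ with its maximal factors from $T$ replaced by their variables. Consider a rule $A\to A_1A_2$. If no member of $T$ crosses it, then $\bar A=\bar A_1\bar A_2$.

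Otherwise the crossing members are nested; let $t$ be the largest. Each maximal factor from $T$ in $val(A_1)$ or $val(A_2)$ lies inside this occurrence of $t$ or is disjoint from it. So $\bar A$ consists of a prefix of $\bar A_1$, the letter $z_t$, and a suffix of $\bar A_2$. We obtain a composition system with $O(1)$ rules for each nonterminal, and Proposition 2(3) gives the bound.

To compute the system, fix an occurrence of $val(A)$ in $r$. Binary search among ancestors finds the largest crossing subterm of length at most $\ell$. For $cut_t$, we use $\ell=|t|$ and compare the result with $t$. The lengths of the required prefix and suffix are found by binary search, substituting the variables back. □

**Lemma 7.** *Suppose that, for each $x\in var(p)$, either $x\tau$ is a variable or $x\tau=p_x\tau$ for a nonvariable subterm $p_x$ of $p$. Then $\|p\tau\|=O(\|p\|^2)$.*

*Proof.* Each variable $y$ of $p_x$ satisfies $|y\tau|<|x\tau|$. We construct nonterminals for the strings $x\tau$ in order of increasing length. For $p_x\tau$, take an SLP of size $O(\|p\|)$ for $p_x$, and replace its variables by the nonterminals already constructed. Finally do the same for $p$. There are at most $\|p\|+1$ steps. □

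By these two lemmas, we can fix a polynomial $B(m)\ge1$ such that every cut of a pattern $p\tau$ as in Lemma 7, with $\|p\|\le m$, has an SLP of size at most $B(m)$.

Let $occ(t)$ be the number of occurrences of $t$ in a pattern $r$. A *marker* for a subterm $t$ of $r$ is a nonvariable subterm $u$ of $t$ with $occ(u)=occ(t)$. The occurrences of $t$ are disjoint and each contains $u$. Therefore **every occurrence of a marker for $t$ lies inside an occurrence of $t$**.

**Lemma 8.** *From an SLP for $r$, we can compute in polynomial time a set $C(r)$ of nonvariable subterms that contains a marker for every nonvariable subterm of $r$.*

*Proof.* Let the SLP have size $g$. Put all constants occurring in $r$ into $C(r)$. Every other nonvariable subterm crosses a rule.

The subterms crossing a fixed rule form a chain $t_1,t_2,\dots$, in which each is the parent of the preceding one. The sequence $occ(t_j)$ is nonincreasing. For each value it takes, put the first $t_j$ with that value into $C(r)$. This is a marker for all members of the chain with the same value. Each such $t_j$ is found by one binary search, so it suffices to bound the number of values.

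Let $\mu(A)$ be the number of nodes labelled $A$ in the derivation tree. Each occurrence of $t_j$ crosses exactly one node of this tree, and at most one occurrence crosses any given node. Thus
$$occ(t_j)=\sum_{A\,:\ t_j\text{ crosses }A}\mu(A).$$

Consider only the indices with $2^a\le|t_j|<2^{a+1}$, for a fixed $a$. We claim that those for which $t_j$ crosses a given $A$ form an interval. Let $i<j<l$, and suppose that $t_i$ and $t_l$ cross $A$. The crossing occurrence of $t_i$ lies in that of $t_l$. Since $|t_i|>|t_l|/2$, it is the only occurrence of $t_i$ there. The occurrence of $t_j$ in $t_l$ must therefore contain it, and so crosses $A$.

Each summand thus changes at most twice in this range of indices. There are at most $g$ ranges, so $occ(t_j)$ takes at most $g(2g+1)$ values. □

## 4 Learning Unions of Compressed Tree Patterns

In this section we assume $|\Sigma|>k$ and allow restricted subset queries. For a pattern $h$, let
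$$U(h)=\{p\in H_*\mid h\preceq p\}.$$
We call $h$ *sound* if $U(h)\neq\emptyset$. By Proposition 1, one restricted subset query decides soundness. A nonvariable subterm $t$ of $h$ is *removable* if $cut_t(h)$ is sound.

### 4.1 The learning algorithm

Figure 1 shows the algorithm CLEARN and its two subroutines. PRUNE removes the parts of a pattern that the target does not require. GENERALIZE works with the upper parts
$$R_\ell=h\sqcup cut_{\le\ell}(w)\qquad(0\le\ell\le|w|)$$
of the lgg. We call $\ell$ *good* if the algorithm of Lemma 5 returns $R_\ell$ with budget $B(m)$. The value $|w|$ is good, because $R_{|w|}$ is a variable.

```
Procedure CLEARN
  H := ∅;
  while the equivalence query with H returns a counterexample w do
    if GENERALIZE(h, w) returns a pattern h' for some h in H
      then replace one such h by PRUNE(h')
      else add PRUNE(w) to H;
  return H

Procedure PRUNE(h)
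  while some u in C(h) is removable do
    among the subterms containing a fixed occurrence of u, find a
      removable t such that t = h or the parent of t is not removable;
    h := cut_t(h), recompressed;
  return h, recompressed

Procedure GENERALIZE(h, w)
  if 0 is good then ℓ := 0
    else find a good ℓ such that ℓ-1 is not good;
  for each u in var(R_ℓ) ∪ C(R_ℓ) do
    h' := cut_u(R_ℓ) λ;        /* λ leaves the new variable alone */
    if h ≺ h' and h' is sound then return h';
  return "none"
```

**Fig. 1.** Learning compressed unions from equivalence and restricted subset queries.

Both "find" steps are binary searches. Neither removability nor goodness need be monotone. The search only keeps one end that has the property and one that does not, until the ends are adjacent.

For an example, let $\Sigma$ consist of $0$, a unary symbol $a$, a ternary symbol $F$ and a 4-ary symbol $G$. Let $N=2^{100}$ and $H_*=\{p_1,p_2\}$, where $p_1=F(a^N x,\,x,\,a^N0)$ and $p_2=G(y,z,y,0)$. The following run receives $k+v=5$ counterexamples.

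| stage | counterexample | update | hypothesis |
|---|---|---|---|
| 1 | $F(a^{N+5}0,\,a^50,\,a^N0)$ | add | $\{F(a^{N+5}0,\,a^50,\,a^N0)\}$ |
| 2 | $F(a^{2N}0,\,a^N0,\,a^N0)$ | replace | $\{p_1\}$ |
| 3 | $G(0,0,0,0)$ | add | $\{p_1,\ G(0,0,0,0)\}$ |
| 4 | $G(a0,a0,a0,0)$ | replace | $\{p_1,\ G(y,y,y,0)\}$ |
| 5 | $G(0,a0,0,0)$ | replace | $\{p_1,p_2\}$ |

### 4.2 Correctness and complexity

Let $h=p\alpha$. A nonvariable subterm of $h$ is *required by $p$* if it equals $h/\pi$ for a symbol address $\pi$ of $p$. Equivalently, it equals $p'\alpha$ for a nonvariable subterm $p'$ of $p$. A sound pattern $h$ is *pruned* if each of its nonvariable subterms is required by every $p\in U(h)$.

**Lemma 9.** *On a sound input, PRUNE runs in time polynomial in $m$ and the size of the input SLP. It returns a pruned generalization of the input, as an SLP of size polynomial in $m$ alone.*

*Proof.* Let $h=p\alpha$ with $p\in H_*$. We first note the following fact.

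$(*)$ A nonvariable subterm $t$ of $h$ that is not required by $p$ is removable.

Indeed, put $x\alpha'=cut_t(x\alpha)$. Induction on the subterms $p'$ of $p$ gives $cut_t(p'\alpha)=p'\alpha'$, since $p'\alpha\ne t$ whenever $p'$ is not a variable. Hence $cut_t(h)\preceq p$.

Let $a_p(h)$ be the number of variables of $h$ of the form $x\alpha$ with $x\in var(p)$. Consider an iteration producing $h'=cut_t(h)$ with the new variable $z$. Let $p\in U(h')$, with $h'=p\alpha'$ and $h=p\alpha$. We show that $a_p(h')>a_p(h)$.

If $x\alpha$ is a variable, then $x\alpha'$ is the same variable, because $t$ is not a variable. So it suffices to find $x$ with $x\alpha'=z$. If $t=h$, then $p$ is itself such a variable. Otherwise the parent of $t$ is not removable, so it is required by $p$, by $(*)$. Thus $t=h/\pi$ for some address $\pi$ of $p$. Then $h'/\pi=z$, and $p/\pi$ must be a variable, as desired.

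Taking $p$ above the pattern reached after any number of iterations, we see that this number is at most $|var(p)|\le m$. Every intermediate pattern is a cut of the input, up to renaming. By Lemma 6 and recompression, all intermediate SLPs have polynomial size. Lemma 8 now gives the time bound.

Let $h=p\alpha$ be the output, with $p\in U(h)$. Suppose that a nonvariable subterm $t$ is not required by $p$, and let $u\in C(h)$ be a marker for $t$. If $u$ occurred at a symbol address of $p$, then $t$ would occur at a prefix of that address, and would be required. So $u$ is not required either. By $(*)$ it is removable, contradicting termination. Hence $h$ is pruned.

Finally, each $x\alpha$ is a variable or is required by $p$. Lemma 7 gives $\|h\|=O(m^2)$. □

**Lemma 10.** *Let $h$ be pruned and $p\in U(h)$. Then $|var(h)|\le|var(p)|$. If $h\prec h'\preceq p$, then $|var(h)|<|var(h')|$.*

*Proof.* Let $h=p\alpha$. We claim that every variable $y$ of $h$ equals $x\alpha$ for some $x\in var(p)$. This is clear if $h=y$. Otherwise a parent of $y$ is required by $p$. So $y$ occurs at an address of $p$, where $p$ must have a variable. The claim gives the first inequality.

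Now let $h'=p\alpha'$ and $h=h'\beta$. If $y=x\alpha$, then $x\alpha'$ is a variable of $h'$ that $\beta$ sends to $y$. If $|var(h')|\le|var(h)|$, it follows that $\beta$ is a bijection from $var(h')$ to $var(h)$. Then $h\equiv h'$, a contradiction. □

The next lemma is the main step. It shows that GENERALIZE finds a correct step however large the lgg is.

**Lemma 11.** *GENERALIZE$(h,w)$ runs in time polynomial in $m$ and the sizes of its input SLPs. Any pattern it returns is a sound strict generalization of $h$. If $U(h)\cap U(w)\ne\emptyset$ and $w\not\preceq h$, then it returns a pattern.*

*Proof.* The first two statements follow from the construction and Lemmas 5, 6 and 8. For the third, let $h=p\alpha$ and $w=p\sigma$ with $p\in H_*$.

Call the addresses of $h\sqcup w$ *common*, and give a common address $\pi$ the *label* $(h/\pi,w/\pi)$. The addresses of $\varphi_S(h,w)$ are the common addresses with no proper prefix labelled in $S$. At such an address with label $e$, the subterm is $\varphi_S(e)$. Since $\varphi_S$ is injective, enlarging $S$ replaces $\varphi_S(h,w)$ by one of its cuts, up to renaming.

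Let $S_\ell=\{(s,t)\mid |t|\le\ell\}$. Since $cut_{\le\ell}$ is injective, we may identify $R_\ell$ with $\varphi_{S_\ell}(h,w)$, with the same $\lambda$.

Every address of $p$ is common. Call a label *rigid* if some symbol address of $p$ has it, and let $D$ be the set of all other labels. For $S\subseteq D$, define $\tau$ by $x\tau=\varphi_S(x\alpha,x\sigma)$. Induction on the subterms $p'$ of $p$ gives
$$\varphi_S(p'\alpha,p'\sigma)=p'\tau. \tag{1}$$

For a label $e$, let $h_e$ be obtained from $h$ by putting one new variable at all common addresses labelled $e$. Then $h\preceq h_e\preceq\varphi_{\{e\}}(h,w)$. By (1), $h_e\preceq p$ whenever $e\in D$.

Call $e$ *useful* if $e\in D$ and $h\prec h_e$. Every label in $D$ whose first component is not a variable is useful. It suffices to show that the procedure has $h_e$ among its candidates $h'$ for some useful $e$.

(i) *A useful label exists.* Put $R^\circ=\varphi_D(h,w)$. The components of a rigid label begin with the same function symbol, so every variable $X_e$ of $R^\circ$ has $e\in D$. Suppose no label is useful. Then, for every such $e$, the first component is a variable $y$ of $h$, and all occurrences of $y$ are at common addresses labelled $e$. Thus $\lambda$ maps the variables of $R^\circ$ injectively to variables. This gives $w\preceq R^\circ\equiv h$, a contradiction.

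Choose a useful label $e^*=(s^*,t^*)$ for which $\ell^*=|t^*|$ is largest.

(ii) *Every $\ell\ge\ell^*$ is good.* Apply (1) with $S=D$, so that $R^\circ=p\tau$. If $(x\alpha,x\sigma)\in D$, then $x\tau$ is a variable. Otherwise this label equals $(p_x\alpha,p_x\sigma)$ for a nonvariable subterm $p_x$ of $p$, and $x\tau=p_x\tau$. So $R^\circ$ satisfies the hypothesis of Lemma 7.

Let $\ell\ge\ell^*$. A label in $D\setminus S_\ell$ is not useful, so its first component is a variable. The recursion defining $\varphi$ stops at such a label in any case. Therefore
$$R_\ell=\varphi_{D\cup S_\ell}(h,w),$$
which is a cut of $R^\circ$ up to renaming. Hence $\|R_\ell\|\le B(m)$.

It follows that the value $\ell$ chosen by the procedure satisfies $\ell\le\ell^*$. Fix this value.

(iii) *If a label $e=(s,t)$ has $|t|\ge\ell$, then $u=\varphi_{S_\ell}(e)$ occurs in $R_\ell$ exactly at the common addresses labelled $e$.* Indeed, every proper prefix of such an address has a label whose second component is longer than $t$. That label is not in $S_\ell$, so the address belongs to $R_\ell$. Injectivity excludes other occurrences. In particular, $cut_u(R_\ell)\lambda\equiv h_e$.

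(iv) *A useful label is tried.* Since $\ell^*\ge\ell$, step (iii) applies to $u^*=\varphi_{S_\ell}(e^*)$. If $u^*$ is a variable, then $h_{e^*}$ is a candidate.

Otherwise let $u\in C(R_\ell)$ be a marker for $u^*$, and write $u=\varphi_{S_\ell}(e)$ with $e=(s,t)$. As $u$ is not a variable, $s$ is not a variable and $|t|>\ell$. By (iii), $h_e$ is a candidate.

Suppose that $e$ labels a symbol address $\pi$ of $p$. By (iii), $u$ occurs in $R_\ell$ at $\pi$. Then $u^*$ occurs at a prefix of $\pi$, which makes $e^*$ rigid, a contradiction. Hence $e\in D$, and $e$ is useful. □

**Theorem 12.** *Let $|\Sigma|>k$. CLEARN exactly identifies every $H_*\in TP^k$ from equivalence and restricted subset queries in time polynomial in the compressed sizes. Its hypotheses belong to $TP^k$, and it receives at most $k+v$ counterexamples.*

*Proof.* We show by induction that all members of $H$ are pruned, and that the sets $U(h)$ for $h\in H$ are pairwise disjoint. This holds for $H=\emptyset$.

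If it holds for $H$, then $L(H)\subseteq L(H_*)$. A counterexample $w$ is therefore sound, and $w\not\preceq H$. Replacing $h$ by a sound generalization can only shrink $U(h)$. If instead PRUNE$(w)$ is added, then $U(w)$ is disjoint from every $U(h)$ by Lemma 11, and pruning can only shrink it. Lemma 9 completes the induction. In particular, $|H|\le|H_*|\le k$.

At any stage, choose $p_h\in U(h)$ for each $h\in H$. These patterns are distinct. The successive versions of $h$ form a chain $h_0\prec h_1\prec\cdots\preceq p_h$ of pruned patterns. By Lemma 10, this chain has at most $|var(p_h)|+1$ members. Each counterexample contributes one member to one chain, so there are at most $k+v$ counterexamples.

We have $v\le km$, and every stored SLP has size polynomial in $m$. Lemmas 9 and 11 give the time bound. □

## 5 From Subset Queries to Membership Queries

As in [4], we decide soundness by testing a few ground instances. Choosing them by universal hashing avoids any assumption on the arities.

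**Lemma 13.** *Let $|\Sigma|>k$, and let $r$ have $d\ge1$ variables. From an SLP for $r$, we can compute in polynomial time a set $G$ of $O(kd^2)$ ground instances such that, for every $H\in TP^k$, $G\subseteq L(H)$ if and only if $r\preceq H$.*

*Proof.* Choose ground patterns $t_0,\dots,t_k$ with distinct root symbols and only constants as arguments. Let $x_0,\dots,x_{d-1}$ be the variables of $r$, and let $P$ be a prime with $d\le P\le2d$. For $0<a<P$, $0\le b<P$ and $0\le c\le k$, define $\theta$ by $x_j\theta=t_i$, where
$$i=\bigl(((aj+b)\bmod P)+c\bigr)\bmod(k+1).$$
Let $G$ consist of the patterns $r\theta$. The "if" direction is immediate.

For the converse, choose $a,b,c$ uniformly. Each $x_j\theta$ is uniform over $t_0,\dots,t_k$. Two distinct variables receive the same value with probability at most $1/(k+1)$, by the bound of Carter and Wegman [7].

Let $r\not\preceq p$, with the variables renamed apart. If $r$ and $p$ do not unify, no $r\theta$ lies in $L(p)$. Otherwise their most general unifier does not act as a renaming on $var(r)$. So it binds a variable of $r$ to a nonvariable pattern, or it identifies two variables of $r$. Thus $r\theta\in L(p)$ forces a particular root symbol for some $x_j\theta$, or a particular equality $x_i\theta=x_j\theta$. Either event has probability at most $1/(k+1)$.

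If $r\not\preceq H$, then $r\theta\in L(H)$ with probability at most $k/(k+1)$. Hence $G\not\subseteq L(H)$. □

For a ground pattern, one membership query suffices. Theorem 12 now gives our main result.

**Theorem 14.** *Let $|\Sigma|>k$. Given $m$, every $H_*\in TP^k$ whose patterns have SLPs of size at most $m$ can be exactly identified from equivalence and membership queries in time polynomial in the compressed sizes. The algorithm is deterministic, uses hypotheses in $TP^k$, and receives at most $k+v$ counterexamples.*

**Corollary 15.** *Let $|\Sigma|>k$.*

1. *If no bound $m$ is given, compressed unions in $TP^k$ are still exactly learnable in polynomial time, with $O(k(v+1)\log 2m)$ counterexamples.*
2. *With membership queries, they are polynomial time PAC-learnable. Given $m$, they are polynomial time predictable with at most $k+v$ mistakes.*

*Proof.* For (1), run the algorithm with the guesses $1,2,4,\dots$ for $m$. Abandon a run when it is about to add a $(k+1)$-st pattern. The guess affects only the budget in GENERALIZE. So in every run the members of $H$ are pruned, and each is replaced at most $v$ times by Lemma 10. A run thus takes polynomial time and receives at most $k(v+1)+1$ counterexamples. A run whose guess is at least $m$ is never abandoned.

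For (2), hypotheses can be evaluated in polynomial time by Section 2.2, so the transformations of Angluin [2] and Littlestone [18] apply. □

## 6 Lower Bounds

We first show that polynomially many other queries cannot save even one counterexample. The targets in the proof need no compression.

**Theorem 16.** *Let $k\ge1$, $|\Sigma|>k$ and $f,0,1\in\Sigma$. For all $v\ge0$ and $b\ge1$, there is a family of unions of $k$ patterns with $v$ variables in total, all of length at most $n_0=O(k+(v+1)b)$, with the following property.*

*Suppose that a deterministic algorithm identifies every member of the family with fewer than $k+v$ counterexamples and at most $Q$ queries, whenever the counterexamples have length at most $n_0$. Then*
$$Q\ge\frac{2^b-2}{k+v}.$$
*This holds even if restricted subset queries and arbitrary hypotheses are allowed.*

*Proof.* Write $v=v_1+\dots+v_k$ and $M=k+v$. For each of the $M$ pairs $(i,j)$ with $1\le i\le k$ and $0\le j\le v_i$, choose a nonempty set $I_{ij}\subseteq\{1,\dots,b\}$ uniformly and independently. Let $[I;t]$ be the list of length $b$ with $t$ at the positions in $I$ and $0$ elsewhere. Let $c_i$ be the list of $i$ zeros. The target consists of the patterns
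$$p_i=\langle\, c_i,\ [I_{i0};1],\ [I_{i1};x_{i1}],\ \dots,\ [I_{iv_i};x_{iv_i}]\,\rangle .$$
We number the entries after $c_i$ as *blocks* $0,\dots,v_i$.

We describe a teacher that discloses the sets in lexicographic order. When $d<M$ sets are disclosed, form $H_d$ by omitting $p_i$ if $I_{i0}$ is undisclosed, and by substituting $0$ for $x_{ij}$ if $I_{ij}$ is undisclosed. The teacher answers membership and subset queries according to $H_d$.

Let $(i,j)$ be the next pair. For nonempty $I$, let $w(I)$ be the list that starts with $c_i$ and has block $j$ equal to $[I;1]$. If $j>0$, its block $0$ is $[I_{i0};1]$. All its remaining blocks consist of zeros. Then $w(I)\notin L(H_d)$, and $w(I)\in L(H_*)$ exactly when $I=I_{ij}$.

If a hypothesis contains some $w(I)$, the teacher returns the first such pattern as a negative counterexample. Otherwise it returns the positive counterexample $w(I_{ij})$, disclosing $I_{ij}$. We stop the run after $Q$ queries or $M$ counterexamples.

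An answer can be false only if a particular pattern $q$, determined by the dialogue so far, satisfies $q\preceq H_*$ and $q\not\preceq H_d$. In that case some undisclosed $I_{i'j'}$ equals the set of positions of the entries other than $0$ in block $j'$ of $q$. The undisclosed sets are independent of the dialogue. So each answer is false with probability at most $M/(2^b-1)$.

Similarly, the probability that the algorithm halts with a correct output while some set is undisclosed is at most $1/(2^b-1)$. But if all answers are true, the assumption on the algorithm says that exactly this happens. Hence $1\le(QM+1)/(2^b-1)$. □

Letting $b$ grow, we see that the bound $k+v$ of Theorem 14 is optimal among polynomial time algorithms, for every $k$ and $v$.

A single uncompressed pattern can be learned without membership queries, by taking lggs of positive examples. Under compression this is no longer so. The proof is the argument for Cohen's dual DFA problem [9], applied to terms.

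**Theorem 17.** *Let $f,0,1\in\Sigma$. If $TP^1$ is polynomial time predictable from compressed examples without membership queries, then so are Boolean formulas.*

*Proof.* By Barrington's theorem [5], a formula of size $s$ on $d$ inputs is computed by a branching program of width five and length polynomial in $s$. Encode the program as a binary word $u$, padded to a length $l$ that depends only on $s$ and $d$. For an assignment $a$, we can build a finite automaton $D_a$ of polynomial size that reads such a code and evaluates the program on $a$.

Let $w_a$ be the complete binary tree of depth $l$ whose leaf on the path $u$ is $1$ if $D_a$ accepts $u$, and $0$ otherwise. It has an SLP with $O(1)$ rules for each pair of a state and a depth.

Define $p_\varepsilon=1$, $p_{0u}=f(p_u,x)$ and $p_{1u}=f(x,p_u)$, with a new variable $x$ at each step. Then $w_a\in L(p_u)$ if and only if the formula is true under $a$. This is a prediction-preserving reduction [20]. □

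Kearns and Valiant [16] showed that Boolean formulas are not polynomial time predictable unless RSA can be inverted. Under that assumption, membership queries are needed in Theorem 14 even for $k=1$.

## 7 Application to Learning from Entailment

A *unit clause program* is a finite set of universally quantified atoms. In learning from entailment, a membership query asks whether the target entails a given unit clause. A counterexample is a unit clause entailed by exactly one of the target and the hypothesis. Polynomial time learnability in terms of uncompressed length was shown in [4].

Compressed unit clauses include the clauses whose bodies consist of solvable equations, such as
$$q(X_0,X_d)\leftarrow X_1=f(X_0,X_0),\ \dots,\ X_d=f(X_{d-1},X_{d-1}).$$
Indeed, the most general unifier of the body is a small directed acyclic graph.

**Theorem 18.** *Over any function and predicate symbols, unit clause programs are exactly learnable from entailment in time polynomial in the compressed sizes of the target and the counterexamples. Given $m$, a program with $k$ clauses is identified with at most $k+v$ counterexamples.*

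*Proof.* Treat predicate symbols as function symbols. A program $H_*$ entails a unit clause $q$ if and only if $q\preceq H_*$. So one membership query decides the soundness of an atom, with no condition on the alphabet. A single variable is declared unsound without a query.

The proofs in Section 4 do not require counterexamples to be ground, and therefore apply unchanged. If $k$ and $m$ are unknown, we guess a common upper bound by doubling, as in Corollary 15. □

## 8 Concluding Remarks

We have shown that unions of tree patterns can be learned in time polynomial in their compressed size, although their lggs cannot be written down in that time. We have also determined the number of counterexamples that a polynomial time learner needs when a size bound is given. Lemma 5 may be of separate use in anti-unification [8], since it computes the lgg of compressed terms in time polynomial in the compressed input and output.

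We have not tried to minimize the degree of the running time. We do not know whether $k+v$ counterexamples suffice when no bound on the compressed size is given. It is also open whether the result extends to tree grammars that may copy their parameters, and so describe terms of doubly exponential length.
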